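# Near-Linear De-sparsification Stops at Rank Three under the Noisy XOR Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Assadi, Khanna, and Putterman showed that any simple $n$-vertex graph has an $\widetilde O(n/\varepsilon^2)$-bit linear sketch from which one can recover, in polynomial time, a *simple, unweighted* graph with the same cuts up to $1\pm\varepsilon$. This *de-sparsification* lets algorithms for unweighted inputs run on a sketch. Hypergraphs of any fixed rank also have near-linear cut sketches, so there is no information-theoretic obstacle to de-sparsifying them. We show that there is a computational one.

Our main result is that, for every fixed $r\ge4$ and $\delta>0$, de-sparsifying $r$-uniform hypergraphs to a small constant accuracy requires $n^{\lfloor r/2\rfloor-\delta}$ bits, assuming the noisy $k$-XOR conjecture. The bound holds for every scheme, linear or not, that compresses and recovers in polynomial time. The proof turns any smaller scheme into a procedure that predicts polynomially more XOR constraints than it is given.

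We also give an unconditional linear sketch of $\widetilde O(n^{\lfloor r/2\rfloor}/\varepsilon^2)$ bits with polynomial-time recovery. Near-linear de-sparsification therefore extends to rank three and, under the conjecture, no further. Under the small-bias version of the conjecture, the exponent of $1/\varepsilon$ is also optimal for $r\ge4$.

## 1 Introduction

Sparsification replaces many unit-weight edges by a few heavy ones. This is a problem when the algorithm we want to run needs an unweighted input. De-sparsification, introduced in [AKP25], removes the weights again by rebuilding a simple graph from the compressed data. We determine how much space this takes for hypergraphs of each fixed rank, assuming a standard conjecture in average-case complexity.

### 1.1 De-sparsification and Hypergraph Sketches

The central tool of [AKP25, Result 2] is a linear sketch of size $\widetilde O(n/\varepsilon^2)$ for simple graphs. From it, a polynomial-time algorithm recovers a simple graph with the same number of edges and approximately the same spectrum, and hence the same cuts. As a consequence, graph sketches match the best polynomial-time approximation ratio for correlation clustering up to $o(1)$.

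The prerequisites for this approach are available for $r$-uniform hypergraphs, for every fixed $r$. Weighted cut sparsifiers with $\widetilde O(n/\varepsilon^2)$ edges can be computed in polynomial time (see, e.g., [BST19]), and can be recovered from linear sketches of that size [GMT15, KPS24]. Exhaustive search then finds a simple hypergraph consistent with the sparsifier. On the other hand, the task is trivial without a space bound, since one can keep the input. So small space and polynomial time are each achievable alone.

> *Can simple hypergraphs be de-sparsified in near-linear space and polynomial time simultaneously?*

Our main result gives a conditional negative answer from rank four on. Call a scheme *efficient* if its compression and recovery algorithms both run in polynomial time. The noisy $k$-XOR conjecture says that $n^{k/2-\Omega(1)}$ random noisy parities of $k$ bits of a secret string cannot be efficiently distinguished from noise (Conjecture 2.2).

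> **Result 1.** Fix $r\ge4$ and assume the noisy $k$-XOR conjecture for $k=2\lfloor r/2\rfloor$. There is a constant $\varepsilon_r>0$ such that, for every $\delta>0$, no efficient scheme compresses simple $r$-uniform hypergraphs to $n^{\lfloor r/2\rfloor-\delta}$ bits and recovers, with high probability, a simple $r$-uniform hypergraph with the same cuts up to $1\pm\varepsilon_r$.
>
> Under the small-bias version of the conjecture, the bound becomes $n^{\lfloor r/2\rfloor-\delta}/\varepsilon^2$ for accuracy and failure probability $\varepsilon=\varepsilon_rn^{-\theta}$, where $0<\theta<\lfloor r/2\rfloor/2$.

The compression algorithm may be non-linear and may read its input freely. Some complexity assumption is necessary: if $\mathsf P=\mathsf{NP}$, then efficient schemes of size $\widetilde O(n/\varepsilon^2)$ exist (Proposition 5.2).

### 1.2 A Matching Linear Sketch

The exponents in Result 1 cannot be increased.

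> **Result 2.** For every fixed $r\ge2$, simple $r$-uniform hypergraphs have a linear sketch of $\widetilde O(n^{\lfloor r/2\rfloor}/\varepsilon^2)$ bits with the following property. A polynomial-time algorithm recovers from it, with high probability, a simple $r$-uniform hypergraph with the same number of edges and the same cuts up to $1\pm\varepsilon$.

For small constant $\varepsilon$, the sizes compare as follows. The lower bounds in the last row are conditional.

| Output and recovery time | $r=2$ | $r=3$ | $r\ge4$ |
|---|---|---|---|
| Weighted, polynomial time | $\widetilde O(n)$ | $\widetilde O(n)$ | $\widetilde O(n)$ |
| Simple, exponential time | $\widetilde O(n)$ | $\widetilde O(n)$ | $\widetilde O(n)$ |
| Simple, polynomial time | $\widetilde O(n)$ [AKP25] | $\widetilde O(n)$ (new) | $n^{\lfloor r/2\rfloor\pm o(1)}$ (new) |

### 1.3 Implications for Sparsifiers and Sublinear Algorithms

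Result 3 of [AKP25] de-sparsifies an arbitrary spectral sparsifier of a graph whose minimum cut is $\Omega(\log n/\varepsilon^2)$. For hypergraphs, even a far more accurate sparsifier and a far larger minimum cut do not suffice.

**Corollary 1.1.** *Fix $r\ge4$ and assume the noisy $2\lfloor r/2\rfloor$-XOR conjecture. No polynomial-time algorithm, given the number of edges and an arbitrary $(1\pm n^{-1/3})$ spectral sparsifier of a simple $r$-uniform hypergraph $G$, finds with high probability a simple $r$-uniform hypergraph with the cuts of $G$ up to $1\pm\varepsilon_r$. This holds even when $G$ has minimum cut at least $\sqrt n$.*

We also obtain a streaming lower bound.

**Corollary 1.2.** *Fix $r\ge4$ and $\delta>0$, and make the same assumption. No polynomial-time streaming algorithm with $n^{\lfloor r/2\rfloor-\delta}$ bits of memory de-sparsifies $r$-uniform hypergraphs to accuracy $\varepsilon_r$ with high probability. This holds for insertion-only streams and any number of passes, provided the output is computed after the last pass. That final computation may use any polynomial amount of space.*

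**Remark 1.3.** Our lower bounds concern the recovery of a simple hypergraph. They do not rule out small sketches that solve a particular optimization problem by another route.

### 1.4 Our Techniques

For Result 1, we treat the XOR constraints with label $+1$ as hyperedges. Any hypergraph with nearly the same cuts has nearly the same correlation with the secret. This alone gives nothing, because the recovered hypergraph has about as many edges as the input and is still too sparse for known algorithms. Feeding the output back into the scheme may not help either, since the output already has a short description.

Instead, we fix one pool of constraints and run the scheme on many random subsamples, each containing a $\rho$ fraction of the pool. Two subsamples overlap in a $\rho$ fraction of their edges. Our main lemma shows that their de-sparsified versions overlap in only an $\widetilde O(\rho^2)$ fraction.

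The reason is that, after a random relabeling of the vertices, a short message carries little information about any one edge. The probability that a given edge is output therefore has little Fourier weight at level one, and subsampling damps all higher levels by $\rho^2$. So the outputs are spread over about $1/\rho$ times as many edges as the pool contains. That is enough to predict the labels of fresh constraints. Simplicity of the output is what keeps these functions bounded by one, and the argument fails for heavy edges, as it must.

For Result 2, we write hypergraph cuts as cuts of a multigraph on vertex subsets of size at most $\lfloor r/2\rfloor$. We then follow the convex-programming and rounding approach of [AKP25], with each hyperedge acting as a bundle of edges that must be kept or dropped together.

### 1.5 Related Work

The closest work is [AKP25], together with the hypergraph sketches of [GMT15, KPS24], which return weighted hypergraphs. We know of no earlier lower bound for hypergraph de-sparsification beyond those that already apply to weighted cut sketches.

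The idea that accurate synthetic data amounts to a forgery comes from differential privacy [DNRRV09, UV11]. Space lower bounds under cryptographic assumptions were proved for private and adaptive data analysis in [DSWZ23]. Random constraint satisfaction was used to bound the sample complexity of efficient prediction in [DLS13, BM16], and our final test on held-out constraints is in that spirit. Lemma 3.5 is a variant of the level-one inequality (see [OD14]), with a proof in the style of [IMR14].

Indexing a matrix by half-size subsets is standard in refutation algorithms (see [AOW15]). The sketching primitives and the membership test in Section 4 are from [KLMMS14].

## 2 Preliminaries

**Notation.** The rank $r$ is fixed, and $h=\lfloor r/2\rfloor$ and $k=2h$. Exponents such as $\gamma,\delta,\theta$ are fixed rationals. Hidden constants may depend on all of these. "With high probability" means with probability $1-n^{-c}$ for any desired constant $c$. For a vector $z$ and a set $T$, write $z_T=\prod_{v\in T}z_v$. We omit floors and ceilings.

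### 2.1 Hypergraph Cuts

An *$r$-graph* on $V$ is a set $G\subseteq\binom Vr$, so it is simple and unweighted. A vector $z\in\{\pm1\}^V$ *cuts* an edge if it is not constant on it. Let $\mathrm{cut}_G(z)$ be the number of cut edges, or their total weight if $G$ is weighted. Expanding $\prod_{v\in e}\frac{1+z_v}2+\prod_{v\in e}\frac{1-z_v}2$ gives

$$\mathrm{cut}_G(z)=\sum_{e\in G}\Big(1-2^{1-r}\sum_{T\subseteq e,\ |T|\text{ even}}z_T\Big).\tag{1}$$

We call $\widetilde G$ a *$(1\pm\varepsilon)$ cut approximation* of $G$ if $\mathrm{cut}_{\widetilde G}(z)\in(1\pm\varepsilon)\,\mathrm{cut}_G(z)$ for all $z$.

### 2.2 De-sparsification Schemes

**Definition 2.1.** An *$\varepsilon$-scheme of size $s$* is a pair of algorithms $(\mathrm{Enc},\mathrm{Dec})$ that share a random string $R$. On an $r$-graph $G$, the encoder produces $\sigma=\mathrm{Enc}(G;R)\in\{0,1\}^s$. The decoder outputs an $r$-graph $\mathrm{Dec}(\sigma;R)$ on the same vertices. For every $G$, this must be a $(1\pm\varepsilon)$ cut approximation of $G$ with probability at least $1-\varepsilon$. The scheme is *efficient* if both algorithms run in time polynomial in the number of vertices.

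The string $R$ does not count towards the size. A *linear sketch* is the special case in which $\sigma$ is a linear function of the incidence vector $\mathbf 1_G$.

### 2.3 Noisy XOR

A *sample* is a pair $(a,b)$ with $a$ uniform in $\binom{[n]}k$ and $b\in\{\pm1\}$. In the *null* model, $b$ is uniform and independent of $a$. In the *planted* model with bias $\beta$, a secret $x\in\{\pm1\}^n$ is drawn uniformly once, and $b=x_a$ with probability $(1+\beta)/2$. Samples are independent, given $x$ in the planted case. A *distinguisher* accepts with probability $1-o(1)$ in the planted model and $o(1)$ in the null model.

**Conjecture 2.2** ($\mathrm{XOR}(k,\theta)$, for $0\le\theta<k/4$). *Let $\beta=n^{-\theta}/2$. For every $\gamma>0$, there is no randomized polynomial-time distinguisher that uses $O(n^{k/2-\gamma}/\beta^2)$ samples.*

The *noisy $k$-XOR conjecture* is the case $\theta=0$. Assumptions of this kind go back to [Fei02, Ale03] and are supported by statistical-query lower bounds [FPV15]. The *small-bias version* is the case $\theta>0$; see [BH26, Section 2.1]. We use it only for the dependence on $\varepsilon$.

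## 3 A Lower Bound for Efficient De-sparsification: Proof of Result 1

The following theorem is the formal version of Result 1. Let $\varepsilon_r=2^{-2r-5}$.

**Theorem 1.** *Fix $r\ge4$, $0\le\theta<h/2$ and $\delta>0$, and let $\varepsilon=\varepsilon_rn^{-\theta}$. Assuming $\mathrm{XOR}(k,\theta)$, there is no efficient $\varepsilon$-scheme of size $O(n^{h-\delta}/\varepsilon^2)$ for $n$-vertex $r$-graphs. This holds even if the scheme need only be correct on inputs with minimum cut at least $\sqrt n/\varepsilon^2$.*

It follows from an unconditional reduction.

**Theorem 2.** *Let $r,\theta,\varepsilon$ be as in Theorem 1, and let $0<\gamma\le\min\{1/10,\ h/2-\theta\}$. Suppose there is an efficient $\varepsilon$-scheme of size $O(n^{h-10\gamma}/\varepsilon^2)$ that is correct on inputs with minimum cut at least $\sqrt n/\varepsilon^2$. Then $k$-XOR with bias $\beta=n^{-\theta}/2$ has a polynomial-time distinguisher that uses $O(n^{h-\gamma}/\beta^2)$ samples.*

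*Proof of Theorem 1.* Apply Theorem 2 with $\gamma=\min\{\delta/10,\ 1/10,\ h/2-\theta\}$. ∎

The rest of this section proves Theorem 2. Here $n$ denotes the number of XOR variables.

If $r$ is even, we use the scheme on $V=[n]$, and set $G^+=G$ and $\widetilde G^-=\widetilde G$. If $r$ is odd, we use it on $V=[n]\cup\{*\}$. For a $k$-graph $G$ on $[n]$ and an $r$-graph $\widetilde G$ on $V$, we then set

$$G^+=\{a\cup\{*\}:a\in G\},\qquad \widetilde G^-=\{e\setminus\{*\}:*\in e\in\widetilde G\}.$$

In both cases the accuracy of the scheme satisfies $\varepsilon\le\beta/4^{r+2}$ and $\varepsilon=\Theta(\beta)$.

### 3.1 Parities from Cuts

For a $k$-graph $G$, let $\mathrm{par}_G(x)=\sum_{a\in G}x_a$.

**Lemma 3.1.** *Let the $r$-graph $\widetilde G$ be a $(1\pm\varepsilon)$ cut approximation of $G^+$, and let $F=\widetilde G^-$. Then $|F|\le(1+\varepsilon)|G|$, and for all $x\in\{\pm1\}^n$,*
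$$|\mathrm{par}_F(x)-\mathrm{par}_G(x)|\le4^r\varepsilon|G|.$$

*Proof.* Averaging the cut guarantee over all $z$ gives $|F|\le|\widetilde G|\le(1+\varepsilon)|G|$.

By (1), $D=\mathrm{cut}_{\widetilde G}-\mathrm{cut}_{G^+}$ is a multilinear polynomial of degree at most $k$. We have $|D|\le\varepsilon|G|$ on $\{\pm1\}^V$, and hence on $[-1,1]^V$. Substitute $z_v=tx_v$ for $v\in[n]$, and $z_*=0$ if $r$ is odd. The resulting polynomial in $t$ is bounded by $\varepsilon|G|$ on $[-1,1]$. By Chebyshev's bound on leading coefficients, its coefficient of $t^k$ has absolute value at most $2^{k-1}\varepsilon|G|$.

By (1), this coefficient is $-2^{1-r}(\mathrm{par}_F(x)-\mathrm{par}_G(x)+E)$. Here $E=0$ for even $r$. For odd $r$, $E$ is a sum of $r$ signs for each edge of $\widetilde G$ that avoids $*$. The cut isolating $*$ gives $|F|\ge(1-\varepsilon)|G|$, so there are at most $2\varepsilon|G|$ such edges. Therefore
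$$|\mathrm{par}_F(x)-\mathrm{par}_G(x)|\le(2^{r+k-2}+2r)\,\varepsilon|G|\le4^r\varepsilon|G|.\qquad∎$$

### 3.2 Building the Distinguisher

Let $U=\binom{[n]}k$ and $N=|U|$, and set
$$M=n^{h-\gamma}/\beta^2,\qquad\rho=n^{-3\gamma},\qquad m=\rho M=n^{h-4\gamma}/\beta^2.$$
Let $s$ be the size of the scheme. The assumptions on $s$ and $\gamma$ give
$$s/m=O(\rho^2),\qquad m/N=O(\rho^2),\qquad M/N=o(1).\tag{2}$$

A **run** on a set $P\subseteq U$ consists of the following steps.

1. Form $G\subseteq P$ by keeping each element independently with probability $\rho$.
2. Draw a uniform permutation $\pi$ of $[n]$ and a random string $R$. Compute $\sigma=\mathrm{Enc}((\pi G)^+;R)$.
3. Let $F=\pi^{-1}(\mathrm{Dec}(\sigma;R)^-)$. If $|F|>2m$, replace $F$ by $\emptyset$. Return $F$.

> **The distinguisher.**
>
> 1. Draw $J\sim\mathrm{Poisson}(2M)$ and read $J$ samples. The *pool* $P$ is the set of all $a\in U$ that occur with label $+1$.
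> 2. Perform $N$ independent runs on $P$. For $e\in U$, let $w_e$ be the fraction of runs whose output contains $e$.
> 3. Read $M$ fresh samples $(a_j,b_j)$, and compute $X=\sum_jb_jw_{a_j}$.
> 4. Accept if and only if $\|w\|_2^2\le B$ and $X\ge\Lambda$, where
> $$B=m\,n^{-11\gamma/2},\qquad\Lambda=\frac{\beta^2mM}{4N}.$$

We analyze this procedure as written. Sampling $J$ approximately, and rejecting when $J>3M$, changes the acceptance probabilities by $o(1)$. It yields a polynomial-time algorithm that uses at most $4M$ samples.

Call $x$ *balanced* if it has at least $n/3$ entries of each sign and $|\sum_{a\in U}x_a|\le\sqrt N\log n$. Since $\mathbb E(\sum_ax_a)^2=N$, a uniform $x$ is balanced with probability $1-o(1)$. In Sections 3.3 and 3.4 we work in the planted model with a fixed balanced $x$. All estimates are uniform in $x$.

By Poisson splitting, the indicators $P_a=\mathbf 1[a\in P]$ are independent. So are the indicators $G_a=\mathbf 1[a\in G]$ of a single run. Their means are, respectively,
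$$q_a=1-\exp\big(-(1+\beta x_a)M/N\big)\qquad\text{and}\qquad p_a=\rho q_a=\Theta(m/N).\tag{3}$$

### 3.3 The Outputs Are Correlated with the Secret

Call $G$ *typical* if $|G|\le1.1m$, $\mathrm{par}_G(x)\ge0.9\beta m$, and $G^+$ has minimum cut at least $\sqrt{|V|}/\varepsilon^2$. The next claim is a routine concentration bound, proved in Appendix A.1.

**Claim 3.2.** *Over the choice of both $P$ and $G$, the set $G$ is typical with probability $1-\exp(-n^{\Omega(1)})$.*

**Lemma 3.3.** *With probability $1-o(1)$, we have $\sum_{e\in U}w_ex_e\ge\beta m/2$.*

*Proof.* By Claim 3.2 and Markov's inequality, with probability $1-o(1)$ the pool satisfies $\Pr[G\text{ is not typical}\mid P]\le\varepsilon$. Fix such a pool.

In each run, with probability at least $1-2\varepsilon$, the set $G$ is typical and the scheme succeeds. In that case Lemma 3.1 shows that $F$ is not replaced by $\emptyset$, and that
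$$\mathrm{par}_F(x)\ge0.9\beta m-1.1\beta m/16\ge0.8\beta m.$$
In all cases $|\mathrm{par}_F(x)|\le2m$. Hence
$$\mathbb E[\mathrm{par}_F(x)\mid P]\ge(1-2\varepsilon)\,0.8\beta m-4\varepsilon m\ge0.7\beta m.$$

The sum $\sum_ew_ex_e$ is the average of $\mathrm{par}_F(x)$ over $N$ runs, which are independent given $P$. By Hoeffding's inequality, it is below $\beta m/2$ with probability $\exp(-\Omega(\beta^2N))=o(1)$. ∎

### 3.4 Compression Spreads the Outputs

We now bound $\|w\|_2^2$. This is the only step that uses the size of the scheme. A scheme that returned its input would have $\|w\|_2^2\approx\rho m$, and we must gain almost another factor of $\rho$.

For $e\in U$, define $f_e:\{0,1\}^U\to[0,1]$ by $f_e(G)=\Pr_{\pi,R}[e\in F\mid G]$. We first show that, on average, no single input edge has much effect on $f_e$.

**Lemma 3.4.** *There are $\mu=\Theta(m/N)$ and $\tau=O(\rho)$ such that, for all $e,a\in U$,*
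$$\mathbb Ef_e\le\mu\qquad\text{and}\qquad\big|\mathbb E[f_e\mid G_a=1]-\mathbb E[f_e\mid G_a=0]\big|\le\tau.$$

*Proof.* Let $\Gamma$ be the group of permutations of $[n]$ that preserve $x$. The orbit of $a\in U$ under $\Gamma$ consists of the $k$-sets with the same number of positive coordinates as $a$. Since $x$ is balanced, every orbit has size $\Omega(N)$.

For $g\in\Gamma$, consider the map $(G,\pi,R)\mapsto(gG,\pi g^{-1},R)$. By (3), it preserves the joint distribution. It leaves $\pi G$, and hence $\sigma$, unchanged, and it sends $F$ to $gF$. Thus $\mathbb Ef_e$ is constant on each orbit. Since $\sum_e\mathbb Ef_e=\mathbb E|F|\le2m$, we get $\mathbb Ef_e=O(m/N)$.

Let $Z=(\pi,R,\sigma)$. The same map acts on $Z$ by a fixed bijection, and $(gG)_{ga}=G_a$. So the mutual information $I(Z;G_a)$ is also constant on each orbit. The $G_a$ are independent, and $(\pi,R)$ is independent of $G$. Therefore
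$$\sum_{a\in U}I(Z;G_a)\le I(Z;G)=I(\sigma;G\mid\pi,R)\le s.$$
It follows that $I(Z;G_a)=O(s/N)$ for *every* $a$.

Let $\mathcal Z$ be the law of $Z$, and let $\mathcal Z_a$ be its law given $G_a=1$. Then $I(Z;G_a)\ge p_a\,\mathrm{KL}(\mathcal Z_a\,\|\,\mathcal Z)$. By (2), (3) and Pinsker's inequality, these two laws have total variation distance $O(\sqrt{s/m})=O(\rho)$.

The output $F$ is a function of $Z$, so $|\mathbb E[f_e\mid G_a=1]-\mathbb Ef_e|=O(\rho)$. The difference in the lemma is this quantity divided by $1-p_a\ge1/2$. ∎

The following inequality turns these bounds into a bound on level-one Fourier weight. Its proof is in Appendix A.2.

**Lemma 3.5.** *Let $G$ have independent Bernoulli coordinates with means $p_a\in(0,1)$. Let $f$ take values in $[0,1]$, with $\mathbb Ef\le\mu$ for some $\mu\in(0,1/3]$. Suppose that $c_a=\mathbb E[f\mid G_a=1]-\mathbb E[f\mid G_a=0]$ satisfies $|c_a|\le\tau$ for all $a$. Then*
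$$\sum_ap_a(1-p_a)c_a^2\le2\mu(\tau+2\mu)\ln(1/\mu).$$

We can now prove the main lemma.

**Lemma 3.6.** $\mathbb E\|w\|_2^2=O(\rho^2m\log n)$.

*Proof.* Let $\phi_a=(G_a-p_a)/\sqrt{p_a(1-p_a)}$. The products $\phi_S=\prod_{a\in S}\phi_a$, for $S\subseteq U$, form an orthonormal basis for functions of $G$. Write $f_e=\sum_S\widehat f_e(S)\phi_S$.

Given $P$, the coordinates of $G$ are independent with means $\rho P_a$. Thus $\mathbb E[\phi_S\mid P]=\prod_{a\in S}\psi_a$, where
$$\psi_a=\frac{\rho(P_a-q_a)}{\sqrt{p_a(1-p_a)}},\qquad\mathbb E\psi_a=0,\qquad\mathbb E\psi_a^2=\frac{\rho(1-q_a)}{1-\rho q_a}\le\rho.$$
The $\psi_a$ are independent, so their products over distinct sets are orthogonal. Using $\sum_S\widehat f_e(S)^2=\mathbb Ef_e^2\le\mathbb Ef_e\le\mu$, we get
$$\mathbb E\big[\mathbb E[f_e\mid P]^2\big]\le\sum_S\rho^{|S|}\widehat f_e(S)^2\le\mu^2+\rho\sum_a\widehat f_e(\{a\})^2+\rho^2\mu.$$

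In the notation of Lemma 3.5, $\widehat f_e(\{a\})^2=p_a(1-p_a)c_a^2$. By Lemma 3.4 and (2), we have $\tau=O(\rho)$ and $\mu=O(\rho^2)$. Lemma 3.5 therefore bounds the level-one sum by $O(\rho\mu\log n)$. The whole right-hand side is then $O(\rho^2\mu\log n)$.

Given $P$, the number $w_e$ is an average of $N$ independent indicators with mean $\mathbb E[f_e\mid P]$. Hence
$$\mathbb E\|w\|_2^2\le\sum_{e\in U}\Big(\mathbb E\big[\mathbb E[f_e\mid P]^2\big]+\frac{\mathbb Ef_e}N\Big)=O(\rho^2N\mu\log n)+\mu=O(\rho^2m\log n).\qquad∎$$

### 3.5 Concluding the Proof of Theorem 2

*Proof of Theorem 2.* Condition on $w$, and also on $x$ in the planted model. The terms of $X$ are then independent, and each has second moment $\|w\|_2^2/N$. Whenever $\|w\|_2^2\le B$, Chebyshev's inequality gives
$$\Pr\big[|X-\mathbb EX|\ge\Lambda\big]\le\frac{MB}{N\Lambda^2}=\frac{16N\,n^{-11\gamma/2}}{(\beta^2m)(\beta^2M)}\le\frac{16\,n^{2h-11\gamma/2}}{n^{2h-5\gamma}}=16\,n^{-\gamma/2}.\tag{4}$$

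In the null model, $\mathbb EX=0$. If $\|w\|_2^2>B$, the distinguisher rejects. Otherwise it accepts with probability $o(1)$, by (4).

In the planted model, $x$ is balanced with probability $1-o(1)$. Since $\rho^2=n^{-6\gamma}$, Lemma 3.6 and Markov's inequality give $\|w\|_2^2\le B$ with probability $1-o(1)$. By Lemma 3.3, with probability $1-o(1)$ the conditional mean satisfies
$$\mathbb EX=\frac{\beta M}N\sum_ew_ex_e\ge2\Lambda.$$
By (4), the distinguisher accepts with probability $1-o(1)$. ∎

## 4 De-sparsifying Hypergraph Sketches: Proof of Result 2

**Theorem 3.** *Fix $r\ge2$. For every $\varepsilon\in(0,1)$, there is a linear sketch of $\widetilde O(n^h/\varepsilon^2)$ bits for $n$-vertex $r$-graphs $G$. From it one can recover, with high probability, an $r$-graph with $|G|$ edges that is a $(1\pm\varepsilon)$ cut approximation of $G$. Sketching and recovery both take polynomial time.*

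We may assume $\varepsilon\ge n^{-r}$, since otherwise we can store $G$. Put $\alpha=\varepsilon/6$.

### 4.1 Lifting to a Multigraph

Let $\mathcal V$ be the family of nonempty subsets of $V$ of size at most $h$, and let $\nu=|\mathcal V|=O(n^h)$. In this section, $T$ ranges over nonempty sets of even size at most $k$. Split $T$ into halves $T'$ and $T''$ according to a fixed order on $V$. Let $u_T\in\mathbb R^{\mathcal V}$ be $+1$ at $T'$, $-1$ at $T''$, and zero elsewhere. Define
$$L_e=\sum_{T\subseteq e}u_Tu_T^\top,\qquad L_Y=\sum_eY_eL_e,\qquad L_G=L_{\mathbf 1_G}.$$

**Claim 4.1.** *If $(1-\varepsilon)L_G\preceq L_{\widetilde G}\preceq(1+\varepsilon)L_G$, then $\widetilde G$ is a $(1\pm\varepsilon)$ cut approximation of $G$.*

*Proof.* For $z\in\{\pm1\}^V$, let $\bar z=(z_A)_{A\in\mathcal V}$. Then $(u_T^\top\bar z)^2=2(1-z_T)$. By (1), $\bar z^\top L_G\bar z=2^r\mathrm{cut}_G(z)$, and likewise for $\widetilde G$. ∎

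Let $A_G$ be the matrix with one row for each pair $(e,T)$ with $T\subseteq e\in\binom Vr$. That row is $\mathbf 1[e\in G]\,u_T^\top$. Then $A_G$ is linear in $\mathbf 1_G$, and $L_G=A_G^\top A_G$. Since $L_G$ is the Laplacian of a multigraph of polynomial size, its nonzero eigenvalues lie between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$.

### 4.2 Proof of Theorem 3

We use two known sketches.

**Proposition 4.2** ([KLMMS14, Theorem 4]). *Fix an indexed dictionary of $\mathrm{poly}(n)$ rows in $\{0,\pm1\}^\nu$. Let $A$ consist of a subset of these rows, with the nonzero eigenvalues of $A^\top A$ between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$. From a linear sketch of $\widetilde O(\nu/\alpha^2)$ bits, one can compute in polynomial time a matrix $\widetilde L$ that with high probability satisfies $(1-\alpha)A^\top A\preceq\widetilde L\preceq(1+\alpha)A^\top A$.*

**Proposition 4.3** ($\ell_2$ heavy hitters; [KLMMS14, Lemma 2]). *For $\eta>0$, there is a random matrix $\Phi$ with $\widetilde O(\eta^{-2})$ rows such that the following holds for every fixed $v\in\mathbb R^{\mathrm{poly}(n)}$. With high probability, a polynomial-time algorithm given $\Phi v$ estimates every coordinate of $v$ to within $\eta\|v\|_2$.*

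**Linear sketch.** Let $\varphi=\alpha^2/(C\log n)$ for a large constant $C$, and let $\eta=\sqrt\varphi/3$. We store:

- the sketch of Proposition 4.2 for $A_G$;
- the matrix $\Phi A_G$, with $\Phi$ drawn independently;
- the number $|G|$.

The total size is $\widetilde O(\nu/\varepsilon^2)$ bits.

**Recovering the heavy edges.** Compute $\widetilde L$, and condition on its being correct. It has the same range as $L_G$. Let $\mathcal R(T)=u_T^\top\widetilde L^\dagger u_T$ if $u_T$ lies in this range, and $\mathcal R(T)=\infty$ otherwise. Call $e\in\binom Vr$ *heavy* if $\mathcal R(T)>\varphi$ for some $T\subseteq e$, and *light* otherwise.

**Claim 4.4.** *With high probability, we can decide in polynomial time which heavy sets are edges of $G$.*

*Proof.* Let $T\subseteq e$ have $\mathcal R(T)>\varphi$. If $\mathcal R(T)=\infty$, then $e\notin G$, because every row of $A_G$ lies in the range of $L_G$.

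Otherwise, let $y=\widetilde L^\dagger u_T$ and $v=A_Gy$. Then
$$v_{(e,T)}=\mathbf 1[e\in G]\,\mathcal R(T),\qquad\|v\|_2^2=y^\top L_Gy\le2\mathcal R(T).$$
We know $\Phi v=(\Phi A_G)y$, and $v$ is independent of $\Phi$. Proposition 4.3 estimates $v_{(e,T)}$ to within $\sqrt{2\varphi\mathcal R(T)}/3<\mathcal R(T)/2$, which decides whether $e\in G$. A union bound over the polynomially many $T$ finishes the proof. ∎

**Recovering a fractional hypergraph.** For a matrix $K$, write $\overline K=\widetilde L^{\dagger/2}K\widetilde L^{\dagger/2}$. Consider the convex program

> Minimize the spectral norm $\|\overline{L_Y-\widetilde L}\|$ over $Y\in[0,1]^{\binom Vr}$,
>
> subject to $\sum_eY_e=|G|$, and $Y_e=\mathbf 1[e\in G]$ for every heavy $e$.

The point $\mathbf 1_G$ is feasible and has value at most $\alpha/(1-\alpha)\le2\alpha$. The objective is convex, is $\mathrm{poly}(n)$-Lipschitz, and can be evaluated to any precision in polynomial time. The feasible set is an explicit rational polytope. So the ellipsoid method [GLS88] finds a feasible $Y$ of value at most $3\alpha$ in polynomial time.

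**Rounding.** Include each $e$ in $\widetilde G$ independently with probability $Y_e$. Only the light sets are random, and each satisfies $\|\overline{L_e}\|\le\sum_{T\subseteq e}\mathcal R(T)\le2^r\varphi$. Thus $\overline{L_{\widetilde G}-L_Y}$ is a sum of independent, mean-zero symmetric matrices of norm at most $2^r\varphi$. The sum of their second moments has norm at most $2^r\varphi\|\overline{L_Y}\|\le2^{r+1}\varphi$. The matrix Bernstein inequality [Tro12] gives
$$\Pr\big[\|\overline{L_{\widetilde G}-L_Y}\|>\alpha\big]\le2\nu\exp\big(-\alpha^2/(2^{r+3}\varphi)\big).\tag{5}$$
By the choice of $C$, this is an arbitrarily small inverse polynomial.

We match the edge count as in [AKP25]. A sum of $t$ independent Bernoulli variables with integer mean has its mode at the mean, so it equals the mean with probability at least $1/(t+1)$. We repeat the rounding $n^{r+1}$ times and keep an outcome with exactly $|G|$ edges. With high probability such an outcome exists, and the event in (5) occurs in no repetition.

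Then $\|\overline{L_{\widetilde G}-\widetilde L}\|\le4\alpha$. Every edge of $\widetilde G$ is light or belongs to $G$, so the range of $L_{\widetilde G}$ lies in that of $\widetilde L$. It follows that
$$(1-4\alpha)(1-\alpha)L_G\preceq L_{\widetilde G}\preceq(1+4\alpha)(1+\alpha)L_G.$$
Since $\alpha=\varepsilon/6$, Claim 4.1 completes the proof of Theorem 3. ∎

## 5 Sparsifiers and Sublinear Algorithms

A *$(1\pm\xi)$ spectral sparsifier* of a hypergraph is a reweighted subhypergraph that preserves $\sum_ew(e)\max_{u,v\in e}(y_u-y_v)^2$ up to $1\pm\xi$ for all real $y$. In particular, it is a $(1\pm\xi)$ cut approximation.

**Proposition 5.1** ([BST19]). *For fixed $r$, a $(1\pm\xi)$ spectral sparsifier with $O(n\log n/\xi^2)$ edges can be computed in polynomial time with high probability.*

For an $r$-graph, compute such a sparsifier with accuracy $\xi/2$ and round its weights up to multiples of $\xi/2$. This gives a $(1\pm\xi)$ spectral sparsifier described by $\widetilde O(n/\xi^2)$ bits.

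*Proof of Corollary 1.1.* Let the encoder send this sparsifier with $\xi=n^{-1/3}$, together with $|G|$. Use the assumed algorithm as the decoder. This is an efficient $\varepsilon_r$-scheme of size $\widetilde O(n^{5/3})$ that is correct whenever the minimum cut is at least $\sqrt n$. Since $h\ge2$, it contradicts Theorem 1 with $\theta=0$. ∎

*Proof of Corollary 1.2.* The encoder simulates all passes and sends the final memory contents. The decoder runs the final computation. This is an efficient scheme, so Theorem 1 with $\theta=0$ applies. ∎

Finally, we show that the restriction to polynomial time and the use of an assumption are both necessary.

**Proposition 5.2.** *For fixed $r$, there is an $\varepsilon$-scheme of size $\widetilde O(n/\varepsilon^2)$ with a polynomial-time encoder. If $\mathsf P=\mathsf{NP}$, the scheme is efficient.*

*Proof.* As before, assume $\varepsilon\ge n^{-r}$. Send a $(1\pm\varepsilon/3)$ sparsifier $H$. The decoder outputs any $r$-graph $\widetilde G$ of which $H$ is a $(1\pm\varepsilon/3)$ cut approximation. One exists, namely $G$. Each cut of $\widetilde G$ is within a factor $\frac{1+\varepsilon/3}{1-\varepsilon/3}\le1+\varepsilon$ of the same cut of $G$. Finding $\widetilde G$ is a search problem in the second level of the polynomial hierarchy, so it takes polynomial time if $\mathsf P=\mathsf{NP}$. ∎

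## Appendix A: Omitted Proofs

### A.1 Proof of Claim 3.2

Let $\lambda=M/N=o(1)$. By (3), $p_a=\bar p+d\,x_a$, where
$$\bar p=\rho\big(1-\exp(-\lambda)\cosh(\beta\lambda)\big)=(1+o(1))\frac mN,\qquad d=\rho\exp(-\lambda)\sinh(\beta\lambda)=(1+o(1))\frac{\beta m}N.$$
Since $x$ is balanced and $\beta\ge n^{-k/4}/2$, we have $|\sum_ax_a|=o(\beta N)$. Hence
$$\mathbb E|G|=(1+o(1))m,\qquad\mathbb E\,\mathrm{par}_G(x)=(1+o(1))\beta m.$$
Both quantities are sums of independent terms bounded by one, with total variance $O(m)$. By Bernstein's inequality, the first two conditions of typicality fail with probability $\exp(-\Omega(\beta^2m))=\exp(-n^{\Omega(1)})$.

Now consider a cut of $[n]$ whose smaller side has $j\ge1$ vertices. It is crossed by at least $j\binom{n-j}{k-1}=\Omega(jN/n)$ members of $U$, so its expected value in $G$ is $\Omega(jm/n)$. Apply a Chernoff bound, and a union bound over the at most $n^j$ such cuts for each $j$. This shows that $G$ has minimum cut $\Omega(m/n)$, except with probability $\exp(-n^{\Omega(1)})$.

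For odd $r$, every cut of $G^+$ separates some $v\in[n]$ from $*$, and so has value at least $\deg_G(v)$. Thus $G^+$ also has minimum cut $\Omega(m/n)$. Finally, $h\ge2$ and $\gamma\le1/10$ give $m/n\ge n^{3/5}/\beta^2=\omega(\sqrt{|V|}/\varepsilon^2)$. ∎

### A.2 Proof of Lemma 3.5

Let $\mu_0=\mathbb Ef$. We may assume $\mu_0>0$. Put
$$W=\sum_ap_a(1-p_a)c_a^2,\qquad\ell=\sum_ac_a(G_a-p_a),\qquad t=\frac1{\tau+2\mu}.$$
Since $\mathrm{Cov}(f,G_a)=p_a(1-p_a)c_a$, we have $\mathbb E[f\ell]=W$.

The terms of $t\ell$ are independent, have mean zero, and are bounded by one in absolute value. The inequality $\exp(y)\le1+y+y^2$, valid for $|y|\le1$, gives $\mathbb E\exp(t\ell)\le\exp(t^2W)$.

Apply Jensen's inequality to the probability measure with density $f/\mu_0$, and use $f\le1$:
$$\frac{tW}{\mu_0}=\mathbb E\Big[\frac f{\mu_0}\,t\ell\Big]\le\ln\mathbb E\Big[\frac f{\mu_0}\exp(t\ell)\Big]\le\ln\frac1{\mu_0}+t^2W.$$
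Since $t\mu_0\le1/2$, rearranging gives $W\le(2/t)\,\mu_0\ln(1/\mu_0)$. The function $y\ln(1/y)$ is increasing on $(0,1/3]$, so $W\le2\mu(\tau+2\mu)\ln(1/\mu)$. ∎
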